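# How good must a hint be to reveal a planted clique?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $G$ be obtained from the random graph $G_{n,1/2}$ by completing an unknown set $P$ of $p$ vertices to a clique. The problem of recovering $P$ goes back to Jerrum [9] and Kučera [11]. Alon, Krivelevich and Sudakov [1] solved it in polynomial time for $p\ge \epsilon\sqrt n$, with $\epsilon>0$ any constant. Faster algorithms at this scale are due to Dekel, Gurel-Gurevich and Peres [5], Deshpande and Montanari [6], and Kunisky and Mao [12]. The *planted clique conjecture* asserts that no polynomial time algorithm succeeds when $p=o(\sqrt n)$.

Frieze and Kannan [7] proposed a two-stage attack on smaller cliques. The first stage maximizes a cubic form, which yields a unit vector $v$. The second rounds $v$ to $P$. They showed that the second stage takes polynomial time as soon as
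$$\tau=\sum_{i\in P}v_i\ \ge\ C\log n,$$
however $v$ was obtained. They also observed that $\tau=1$ comes for free, by guessing one clique vertex. Brubaker and Vempala [4] extended the approach to forms of higher degree. They remark that their rounding needs only $\tau\ge C\sqrt{\log n}$. Both analyses rely on a set $S$, read off from $v$, with $|S\cap P|\ge C\sqrt{|S|\log n}$, where $C$ is a large constant.

We ask how large $\tau$ really has to be. Our main result (Section 2) is that for all $p\ge3\log_2n$ and any constant $c$, the clique can be recovered in polynomial time from every $v$ with $\tau\ge 0$ and
$$\tau^2\ \ge\ \log_2(n/p^2)-c .$$
If the planted clique conjecture holds and $n^{\Omega(1)}\le p=o(\sqrt n)$, then $c$ cannot be replaced by any function tending to infinity. In that range, therefore, the threshold for $\tau^2$ is determined to within an additive constant. For $p=n^{1/3}$ it is $\frac13\log_2n$. We also show that the logarithm is needed only because $v$ may have large coordinates. If all coordinates are $o(1/\log n)$, then any constant $\tau>0$ is enough. The all-ones direction gives back the theorem of [1].

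The difficulty is that $v$ may depend on the edges of $G$, as it does in [7]. This separates our problem from the secret leakage model of Brennan and Bresler [3], in which the extra information is a prior on $P$. An adversary can choose a set $S$ whose induced subgraph has spurious eigenvalues of order $\sqrt{|S|\log n}$, and can also bias the edges between $S\cap P$ and $S\setminus P$. The semirandom algorithms of Błasiok, Buhai, Kothari and Steurer [2] and of Guruswami and Wang [8] need those edges to be random, and they lose logarithmic factors.

Our algorithm filters successive blocks of vertices, in the spirit of [5]. As in [2], it multiplies together the rows of a few guessed clique vertices, which gives signs that equal $+1$ on $P$ and look random elsewhere. The number of rounds grows with $n$, so a new guess in each round would take superpolynomial time. The central step (Lemma 6) shows that one guess of twenty vertices serves for all rounds, whatever $v$ is.

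## 2 Hints and the main result

Throughout, $V=[n]$, the size $p$ is known, and
$$p\ge 3\log_2 n .$$
We write $|v|$ for the Euclidean norm, $|v|_\infty$ for the maximum norm, and **whp** for "with probability $1-o(1)$". The letters $C_1,C_2,\dots$ denote absolute constants, and $n$ is assumed large. A *hint* is a non-zero vector $v\in\mathbb R^n$. Put
$$\tau(v)=\frac1{|v|}\sum_{i\in P}v_i,\qquad L=\log_2\frac n{p^2},\qquad L_c=\max\{L-c,0\}.$$

We say that a class of inputs *reveals the clique* if there is a deterministic polynomial time algorithm with the following property: whp, $G$ is such that the algorithm returns $P$ when given $G$ and **any** input from the class. The input may thus be chosen with full knowledge of $G$ and $P$. In the statements below, $c\ge0$ and $\epsilon>0$ are arbitrary constants, on which the polynomial may depend.

**Theorem 1.** *The hints with $\tau(v)\ge\sqrt{L_c}$ reveal the clique.*

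**Theorem 2.** *The unit vectors with $\tau(v)\ge\epsilon+L_c|v|_\infty$ reveal the clique.*

These are proved in Section 3. The argument has two further consequences, which we derive in Section 4. The first says that the square root bound of [1] holds in all induced subgraphs at once, provided that they contain $L-c$ clique vertices.

**Corollary 3.** *The non-empty sets $S\subseteq V$ with $|S\cap P|\ge\max\{\epsilon\sqrt{|S|},\,L-c\}$ reveal the clique.*

The second shows that one can round an array of any rank, and not only an array $v\otimes v\otimes v$. Here $|\Psi|$ is the Euclidean norm of the list of entries.

**Corollary 4.** *Fix $d\ge1$. The non-zero $d$-dimensional arrays $\Psi$ with*
$$\sum_{i_1,\dots,i_d\in P}\Psi_{i_1,\dots,i_d}\ \ge\ L_c^{d/2}\,|\Psi|$$
*reveal the clique.*

The converse is proved in Section 5. In it, planted cliques are placed uniformly at random.

**Theorem 5.** *Fix $\delta>0$. Let $p\ge n^\delta$, and let $s=s(n)\ge1$ be an integer with $L-s\to\infty$. Put $n'=\lfloor n2^{-s-2}\rfloor$ and $p'=p-s$, so that $p'=o(\sqrt{n'})$. If the hints with $\tau(v)\ge\sqrt s$ reveal the clique, then a randomized algorithm finds a planted $p'$-clique in $G_{n',1/2}$ whp, in time polynomial in $n'$.*

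**Remark 1.** The only hint used in Theorem 5 is the characteristic vector $1_Q$ of a set of $s$ clique vertices. Taking $\Psi=1_Q^{\otimes d}$ shows that Corollary 4 is optimal in the same conditional sense as Theorem 1. The all-ones vector has $\tau=p/\sqrt n$. So, under the conjecture, the constant $\epsilon$ in Theorem 2 and Corollary 3 cannot be replaced by $o(1)$.

**Remark 2.** We have not tried to optimize the running times, whose exponents are large. We make no claim of optimality when $p=n^{o(1)}$.

## 3 Proof of Theorems 1 and 2

We treat the large and the small coordinates of the hint separately. This reduces both theorems to Lemma 4 below, which is proved in Section 3.1.

Let $M_{ij}=1$ if $i=j$ or $ij$ is an edge, and $M_{ij}=-1$ otherwise. Let $N=M-1_P1_P^T$, and let $N_{I,J}$ be its submatrix with rows $I$ and columns $J$. For $Q\subseteq V$, let $\Gamma(Q)=\{i:M_{ia}=1\text{ for all }a\in Q\}$. Put
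$$q=\lceil2\log_2n\rceil,\qquad D=2^{\lceil\sqrt{\log_2n}\,\rceil}.$$
We will often use the fact that any fixed positive power of $D$ exceeds any fixed power of $\log n$. A non-negative hint $x$ is *strong* if $\tau(x)\ge\log^2n$, and *spread* if $|x|_\infty\le|x|/D$.

**Lemma 1.** *The following hold whp.*

(a) *For all $I,J\subseteq V$, the operator norm of $N_{I,J}$ is at most $C_1\sqrt{(|I|+|J|)\log n}$.*

(b) *$P$ is the only clique of size $p$.*

(c) *If $Q\subseteq P$ and $|Q|\le q$, then $|\Gamma(Q)\setminus P|\le6n2^{-|Q|}+q^2$. If moreover $|Q|=q$, then $|\Gamma(Q)\setminus P|\le q$.*

(d) *If $p\ge\log^2n$, then no vertex outside $P$ has more than $2p/3$ neighbours in $P$.*

**Proof** (a) Fix unit vectors $x,y$. The diagonal contributes at most 1 to $|x^TNy|$. The rest is a sum of independent signs whose squared coefficients total at most 2. It exceeds $z$ in absolute value with probability at most $2e^{-z^2/4}$. The norm of $N_{I,J}$ is at most twice the maximum over $\frac14$-nets of sizes $9^{|I|}$ and $9^{|J|}$. For given sizes of $I$ and $J$, take a union bound over the at most $(9n)^{|I|+|J|}$ choices, and then sum over the sizes.

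(b) The expected number of $p$-cliques with $m\ge1$ vertices outside $P$ is at most $(np\,2^{-(p-1)/2})^m$, and $np\,2^{-(p-1)/2}=o(1)$.

(c) If $z$ is at least six times the mean of a binomial variable, then the variable exceeds $z$ with probability at most $2^{-z}$. So the first claim fails with probability at most $(n+1)^q2^{-q^2}=o(1)$. The second fails with probability at most $n^qn^{q+1}2^{-q(q+1)}\le1/n$.

(d) By Hoeffding's inequality, the failure probability is at most $ne^{-p/18}$. ∎

We assume (a)–(d) from now on. By (b), a proposed answer can be checked. We may therefore *guess* any object for which there are polynomially many candidates, by trying them all. Part (iii) of the next lemma is essentially the argument of [7].

**Lemma 2.** *$P$ can be found in polynomial time from any one of the following:*

(i) *a $q$-subset $Q$ of $P$;*

(ii) *a set $U$ with $|U|\ge8q$ and $|U\cap P|\ge\frac34|U|$;*

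(iii) *a strong hint $x$.*

**Proof** (i) Start from $\Gamma(Q)\supseteq P$. While the current set contains a non-edge, guess an endpoint of it that lies outside $P$, and delete that endpoint. By (c) there are at most $q$ steps, and so at most $2^q$ sequences of guesses. We end with a clique containing $P$, which is $P$ by (b).

(ii) Cut $U$ into $\lceil|U|/2q\rceil\le5|U|/8q$ pieces of size at most $2q$. Some piece contains $q$ vertices of $P$. Guess them and use (i).

(iii) Assume that $|x|=1$ and $x_1\ge\dots\ge x_n\ge x_{n+1}=0$. Let $t_k=|[k]\cap P|$ and $\gamma=\max_kt_k/\sqrt k$. Then
$$\log^2n\le\sum_kt_k(x_k-x_{k+1})\le\gamma\sum_kx_k(\sqrt k-\sqrt{k-1})\le\gamma\sqrt{1+\log n}.$$
So we can guess $k$ and $t=t_k$ with $t\ge\sqrt k\log n$. Since $t\le k$, we have $t\ge\log^2n$.

Let $S=[k]$ and $u=1_{S\cap P}/\sqrt t$. By (a), $M_{S,S}$ differs from $tuu^T$ by a matrix of norm $o(t)$. Its top eigenvector is thus within distance $o(1)$ of $\pm u$, and it is enough to compute it to accuracy $o(1)$. Only $o(t)$ of its coordinates differ from those of $\pm u$ by $1/(2\sqrt t)$ or more. Hence its $t$ coordinates of largest absolute value form a set as in (ii). ∎

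The large coordinates are handled by the branching method of Kleitman and Winston [10].

**Lemma 3.** *Given $H\subseteq V$ with $|H|\le D^4$, in polynomial time we either find $P$ or produce a list of sets that includes $H\cap P$.*

**Proof** Begin with $U=H$ and $Q=\emptyset$. While some vertex of $U$ has more than $|U|/10$ non-neighbours in $U$, take the first such vertex and branch. In one branch, delete it from $U$. In the other, move it from $U$ to $Q$ and delete its non-neighbours from $U$.

The second branch shrinks $U$ by a factor $0.9$, so $|Q|=O(\log D)$. A leaf of the search is determined by its set $Q$. Hence there are $D^{O(\log D)}=n^{O(1)}$ leaves.

Consider the leaf reached by taking the second branch exactly at vertices of $P$. There $H\cap P=Q\cup(U\cap P)$. The stopping rule and (a) give
$$0.8|U|^2\le1_U^TM1_U\le|U\cap P|^2+C_1|U|\sqrt{2|U|\log n}.$$
If $|U|\ge C_2\log n$, with $C_2$ large, then Lemma 2(ii) finds $P$. Otherwise we list $Q\cup U'$ for all $U'\subseteq U$. ∎

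**Lemma 4.** *For every constant $\epsilon>0$, the spread hints with $\tau(x)\ge\epsilon$ reveal the clique.*

Assuming this, we obtain:

**Lemma 5.** *For every constant $c\ge0$, the sets $H$ with $|H|\le D^4$ and $|H\cap P|\ge L-c$ reveal the clique.*

**Proof** By Lemma 3 we may guess $Q=H\cap P$. If $|Q|\ge q$, use Lemma 2(i). Otherwise $S=\Gamma(Q)$ contains $P$, and (c) gives
$$|S|\le p+6\cdot2^cp^2+q^2\le2^{c+3}p^2.$$
If $|S|\le D^4$, then Lemma 3 yields $S\cap P=P$. If not, then $1_S$ is spread and $\tau(1_S)\ge2^{-(c+3)/2}$, so Lemma 4 applies. ∎

We now deduce the theorems. Scale the hint $v$ to unit length and then replace its negative entries by zero. Let
$$H=\{i:v_i>D^{-2}\},\qquad s=|H\cap P|,$$
so that $|H|\le D^4$. Write $v=y+x$, where $y$ is supported on $H$ and $x$ on its complement. If $s\ge L-c-1$, then Lemma 5 finds $P$. So suppose that $s+1<L-c$.

Under the hypothesis of Theorem 2, we get $\sum_{i\in P}x_i\ge\epsilon$, and hence $\tau(x)\ge\epsilon$.

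Under the hypothesis of Theorem 1, we get
$$\sqrt{s+1}\le\sqrt s\,|y|+\sum_{i\in P}x_i .$$
This gives $\sum_{i\in P}x_i\ge\sqrt{s+1}-\sqrt s\ge1/(2\sqrt{\log_2n})$. The right-hand side of the display is also at most $\sqrt{s+\tau(x)^2}$ by the Cauchy–Schwarz inequality, so $\tau(x)\ge1$.

In both cases, if $|x|\le1/D$ then $x$ is strong and Lemma 2(iii) applies. If $|x|>1/D$ then $x$ is spread and Lemma 4 applies. This proves Theorems 1 and 2.

### 3.1 Proof of Lemma 4

Let $|x|=1$. Since $\epsilon\le\tau(x)\le p/D$, we may assume that $p\ge\epsilon D$. Whenever we meet a strong hint we are done, by Lemma 2. So we may assume that $\sum_{i\in P}x_i\le\log^2n$, and hence that $\sum_{i\in P}x_i^2=o(1)$. We prepare the hint in four steps.

*Step 1.* We increase the correlation by the device of [1]. Choose a constant $b$ with $(2/3)^b\le\frac12(\epsilon/400)^2$. Let $Q$ consist of $b$ independent uniform vertices of $P$. By (d), the restriction of $x$ to $\Gamma(Q)$ has expected squared norm at most $(2/3)^b+o(1)$. Guess a $Q$ for which this restriction has norm at most $\epsilon/400$, and multiply the restriction by $400/\epsilon$. The new vector has norm at most 1, its entries are $O(1/D)$, and its sum over $P$ is at least 400.

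*Step 2.* Split $P$ into its $\lfloor p/2\rfloor$ smallest labels and the rest. One half carries a sum of at least 200. Call the other half $P_0$, so that $|P_0|\ge p/3$. Guess the label at which the split occurs and the side of it that contains $P_0$. Set the vector to zero on that side.

*Step 3.* Round each positive entry down to a power of 2, and then delete the entries below $1/p$. Call the result $v$. Its sum over $P$ is at least 99, and we may assume that this sum is at most $\log^2n$. Order the support by decreasing $v_i$, and call $K_i=v_i^{-2}$ the *scale* of $i$. Every scale is a power of 4 in $[D,p^2]$, and at most $K$ vertices have scale at most $K$. Also
$$|\{i\in P:K_i=K\}|\le\sqrt K\log^2n\le K^{2/3},\qquad\sum_{i\in P}v_i^2\le D^{-1/2}\log^2n.\tag{1}$$

*Step 4.* Put
$$R=\lceil2\log_2\log n\rceil,\qquad\theta_\ell=10\cdot2^{-\ell},\qquad\kappa_\ell=16^{1-\ell}.$$
Cut the ordering greedily into maximal segments on which $v$ has norm at most $\log^{-3}n$. There are $O(\log^6n)$ segments. We may assume that no restriction of $v$ to a segment is strong, so each segment contributes at most $1/\log n$ to the sum over $P$.

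Let $B_1,\dots,B_R$ be consecutive blocks, each the shortest run of segments for which
$$\beta_\ell:=\sum_{i\in B_\ell\cap P}v_i\ \ge\ 8\theta_\ell .\tag{2}$$
These exist because $80+R/\log n<99$. There are $(\log n)^{O(R)}=n^{o(1)}$ candidates for the blocks, so we may guess them. Discard the vertices after $B_R$.

The outcome is an instance of what we call a *plan*. This is a sequence of distinct vertices of $V\setminus P_0$, divided into $R$ consecutive blocks, with non-increasing weights $v_i$ that are powers of 2 in $[1/p,D^{-1/2}]$ and satisfy $\sum v_i^2\le1$. The set of all plans does not depend on the random edges.

**The filter.** Given a plan and a set $T$ of 20 vertices, put
$$\sigma_i=\prod_{a\in T}M_{ia}.$$
We scan the plan in order and assign values $f_j\in\{0,1\}$. Every vertex of $B_1$ *passes*. A vertex $j\in B_{\ell+1}$ passes if
$$Y_j:=\sum_{i\in B_\ell}v_if_i\sigma_iM_{ij}\ \ge\ 2\theta_\ell .$$
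For $j\in B_\ell$, we set $f_j=1$ if $j$ passes and this keeps the running sum of $v_i^2f_i$ over $B_\ell$ at most $\kappa_\ell$. Otherwise $f_j=0$. Thus $f_j=1$ throughout $B_1$, and for every $T$ and $\ell$,
$$\sum_{i\in B_\ell}v_i^2f_i\le\kappa_\ell .\tag{3}$$
The output is the vector $(v_if_i)_{i\in B_R}$.

We will show that the output is strong for some $T\subseteq P_0$. Since $T$ can be guessed, this proves the lemma. From now on $T$ is a uniform 20-subset of $P_0$, and $\Pr_T$ and $\mathbf E_T$ refer to this choice alone. Note that $\sigma_i=1$ for $i\in P$.

**Lemma 6.** *Whp the following holds for both choices of $P_0$ and for every plan. There is a set $W$ of vertices of the plan outside $P$, not depending on $T$ and containing at most $K^{2/3}$ vertices of each scale $K$, such that for all $\ell<R$ and $j\in B_{\ell+1}$ the sum*
$$Z_j=\sum_{i\in B_\ell\setminus(P\cup W)}v_if_i\sigma_iM_{ij}$$
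*satisfies $\Pr_T(|Z_j|\ge\theta_\ell)\le4e^{-8\ell}$.*

**Proof** Fix $P_0$, and condition on all pairs with no endpoint in $P_0$. What remains random are the independent uniform sign vectors $\xi_i=(M_{ia})_{a\in P_0}$, for $i\notin P$. Fix a plan. As a function of $T$, the value $f_i$ is determined by the plan up to $i$ and by the vectors $\xi_{i'}$ of the vertices $i'$ that come strictly before $i$.

*Construction of $W$.* Consider block $\ell$, and put $\lambda=4^\ell$ and $\Lambda=e^{8\ell}$. For each $j\in V\setminus P_0$ and each $\eta=\pm1$, we maintain a positive function $\Phi_{j,\eta}(T)$, which initially equals 1. Scan $B_\ell\setminus P$ in order. On reaching $i$, define the functions
$$h_{j,\eta}=1_{\{\Phi_{j,\eta}\le\Lambda\}}\;\Phi_{j,\eta}\;\tanh(\eta\lambda v_if_iM_{ij}),$$
so that $|h_{j,\eta}|\le\Lambda\lambda v_i$. Put $i$ in $W$ if
$$|\mathbf E_T(h_{j,\eta}\sigma_i)|>\Lambda\lambda v_i/K_i\quad\text{for some }j,\eta .\tag{4}$$
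If $i\in W$, change nothing. Otherwise replace each $\Phi_{j,\eta}$ by $\Phi_{j,\eta}+h_{j,\eta}\sigma_i$.

*The tail bound.* Updates occur only when (4) fails. Since $\Lambda\lambda=(\log n)^{O(1)}$, the final functions satisfy
$$\mathbf E_T\Phi_{j,\eta}\le1+\Lambda\lambda\sum_iv_i^3\le1+\Lambda\lambda D^{-1/2}\le2 .$$
So $\Pr_T(\Phi_{j,\eta}>\Lambda)\le2/\Lambda$.

A value that exceeds $\Lambda$ never changes again. Hence, if the final value at $T$ is at most $\Lambda$, then the indicator was 1 at every step. For $\sigma=\pm1$ we have $1+\sigma\tanh z=e^{\sigma z}/\cosh z\ge e^{\sigma z-z^2/2}$. For such $T$, (3) therefore gives
$$e^{8\ell}\ge\Phi_{j,\eta}\ge\exp(\eta\lambda Z_j-\lambda^2\kappa_\ell/2)=\exp(\eta4^\ell Z_j-8).$$
Thus $\eta Z_j\le(8\ell+8)4^{-\ell}<\theta_\ell$. Taking both signs $\eta$ proves the tail bound.

*The size of $W$.* Let $i\notin P$ have scale $K$, and condition on the vectors $\xi_{i'}$ of all earlier vertices. The functions $h_{j,\eta}$ are then fixed. So
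$$g=\mathbf E_T(h_{j,\eta}\sigma_i)/(\Lambda\lambda v_i)$$
is a multilinear polynomial of degree 20 in $\xi_i$, and
$$\|g\|_2^2\le\binom{|P_0|}{20}^{-1}\le(60/p)^{20}.$$
The hypercontractive inequality [13, Theorem 9.21] says that a polynomial of degree at most $d$ in independent uniform signs satisfies $\|g\|_m\le(m-1)^{d/2}\|g\|_2$ for all real $m\ge2$. Take $m=K^{2/5}/120$. Since $p\ge\sqrt K$, we get
$$\|g\|_m\le(60m/p)^{10}\le2^{-10}/K.$$
By Markov's inequality and a union bound over $j$ and $\eta$, the conditional probability that $i\in W$ is at most
$$2n\cdot2^{-10m}\le2^{-K^{2/5}/20}.$$
There are at most $K$ vertices of scale $K$. So the probability that more than $K^{2/3}$ of them lie in $W$ is at most $2^K2^{-K^{16/15}/20}$.

This event depends on the plan only through its initial part, formed by the vertices of scale at most $K$. Here we use the decreasing order of the weights, and the fact that $j$ ranges over all of $V\setminus P_0$ in (4). The initial part has at most $K$ vertices, each with a label, a weight and a block number, so there are at most $n^{3K}$ possibilities for it. The probability of failure for some $P_0$, some plan and some scale is therefore at most
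$$2\sum_{K\ge D}n^{3K}\,2^K\,2^{-K^{16/15}/20}=o(1).\qquad∎$$

We return to the plan constructed in Steps 1–4, with its set $W$. For $j\in B_{\ell+1}$ we have
$$Y_j=Z_j+X_j+\mu_\ell1_{j\in P},\tag{5}$$
where
$$X_j=\sum_{i\in B_\ell\cap(P\cup W)}v_if_i\sigma_iN_{ij},\qquad\mu_\ell=\sum_{i\in B_\ell\cap P}v_if_i .$$

**Lemma 7.** *For every $T$ and $\ell<R$, the set $J_\ell=\{j\in B_{\ell+1}:|X_j|\ge\theta_\ell\}$ satisfies $\sum_{j\in J_\ell}v_j=O(D^{-1/10})$.*

**Proof** Let $J$ consist of the members of $J_\ell$ of a given scale $K'$, and suppose that $J\ne\emptyset$. Let $I_K$ consist of the members of $B_\ell\cap(P\cup W)$ of scale $K$. Only scales $K\le K'$ occur. By (1) and Lemma 6, $|I_K|\le2K^{2/3}$, so $v$ has norm at most $\sqrt2K^{-1/6}$ on $I_K$. Applying (a) to each $N_{I_K,J}$ and summing over powers of 4, we obtain
$$\theta_\ell\sqrt{|J|}\le\sum_{D\le K\le K'}C_1\sqrt{(2K^{2/3}+|J|)\log n}\cdot\sqrt2K^{-1/6}\le C_3\sqrt{\log n}\left((K')^{1/6}+D^{-1/6}\sqrt{|J|}\right).$$
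As $\theta_\ell\ge\log^{-2}n$, the last term can be absorbed into the left-hand side. Hence $|J|=O((K')^{1/3}\log^5n)\le(K')^{2/5}$, and $J$ has total weight at most $(K')^{-1/10}$. Now sum over the scales $K'\ge D$. ∎

It remains to choose $T$. Let $F_\ell=\{j\in B_{\ell+1}:|Z_j|\ge\theta_\ell\}$. We want, for all $\ell<R$,
$$\sum_{j\in F_\ell}v_j^2\le\kappa_{\ell+1}/2\qquad\text{and}\qquad\sum_{j\in F_\ell\cap P}v_j\le\beta_{\ell+1}/4 .\tag{6}$$
By Lemma 6 and Markov's inequality, this fails with probability at most $\sum_{\ell\ge1}4e^{-8\ell}(2\cdot16^\ell+4)<1$. Fix a $T$ satisfying (6).

We claim that $\mu_\ell\ge\beta_\ell/2$ for all $\ell\le R$. We have $\mu_1=\beta_1$. Suppose that the claim holds for some $\ell<R$, so that $\mu_\ell\ge4\theta_\ell$ by (2). By (5), a vertex of $B_{\ell+1}\setminus(F_\ell\cup J_\ell)$ passes if and only if it belongs to $P$. By (1), (6) and Lemma 7, the sum of $v_j^2$ over the vertices of $B_{\ell+1}$ that pass is at most
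$$\kappa_{\ell+1}/2+O(D^{-1/10})\le\kappa_{\ell+1}.$$
So all of these vertices have $f_j=1$. Consequently
$$\mu_{\ell+1}\ge\tfrac34\beta_{\ell+1}-O(D^{-1/10})\ge\beta_{\ell+1}/2 .$$
In both displays we used that $\kappa_{\ell+1}$ and $\beta_{\ell+1}$ are at least $(\log n)^{-O(1)}$. This proves the claim.

Finally, by (2) and (3), the output has
$$\tau\ge\frac{\mu_R}{\sqrt{\kappa_R}}\ge40\cdot2^{-R}\cdot4^{R-1}=10\cdot2^R\ge\log^2n.$$
So it is strong, and Lemma 4 follows. ∎

## 4 Proof of the Corollaries

For Corollary 3, apply Lemma 5 if $|S|\le D^4$. Otherwise $1_S$ is spread and $\tau(1_S)\ge\epsilon$, so Lemma 4 applies.

For Corollary 4 we use induction on $d$. The case $d=1$ is Theorem 1. We may assume that $L_c>0$, since otherwise Theorem 1 applies to the all-ones vector. Let $\Psi_i$ be the slice of $\Psi$ with first index $i$. If some non-zero slice satisfies the hypothesis for $d-1$, guess it. If none does, then
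$$L_c^{d/2}|\Psi|\le\sum_{i_1,\dots,i_d\in P}\Psi_{i_1,\dots,i_d}\le L_c^{(d-1)/2}\sum_{i\in P}|\Psi_i| .$$
The vector $(|\Psi_i|)_{i\in V}$ has norm $|\Psi|$, so it satisfies the hypothesis of Theorem 1. ∎

## 5 Proof of Theorem 5

We reverse the common neighbourhood reduction of [1]. Since $n'=\lfloor p^22^{L-s-2}\rfloor$, we have $p'=o(\sqrt{n'})$ and $n\le(n')^{1/\delta}$. Let $G'$ be the given graph on $n'$ vertices, and let $P'$ be its planted clique.

Draw $n-p$ independent uniform patterns from $\{\pm1\}^s$. The number of all-ones patterns is binomial with mean $(n-p)2^{-s}\ge2n'$, so whp it is at least $n'-p'$. If it is not, we give up. Otherwise discard $n'-p'$ all-ones patterns, and build $G$ as follows.

1. Add to $G'$ a set $Q$ of $s$ new vertices, joined to each other and to all of $G'$.
2. Add a further vertex for each remaining pattern, joined to $Q$ as its pattern prescribes.
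3. Decide every other pair that involves one of these further vertices by a fair coin.
4. Permute the labels uniformly at random.

The graph $G$ has $n'+s+(n-p)-(n'-p')=n$ vertices, and $P=P'\cup Q$ is a clique of size $p$. The vertices of $G'$ outside $P'$ take the place of the discarded patterns. Hence $(G,P,Q)$ is distributed as a planted clique instance together with a uniform $s$-subset of its clique, conditioned on the event $|\Gamma(Q)\setminus P|\ge n'-p'$. This event has probability $1-o(1)$.

We know $Q$, and $\tau(1_Q)=\sqrt s$. By hypothesis we recover $P$ whp, in time polynomial in $n$ and hence in $n'$. We return $P\setminus Q=P'$. ∎
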